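# On the Total Gradient Cost of Non-Convex P2P Personalized Learning with Known Similarity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized peer-to-peer (P2P) learning trains one model per device, and its energy use grows with the number of gradients computed in the network. The analysis of the P3 algorithm charges each of the $n$ peers for a full training run. We show how much of this work can be shared. We assume that the costs are $L$-smooth and that their vector of values lies, up to a common shift, in a known compact convex set. For the P3 cost with a bounded loss, the weights of any graph provide such a set.

The answer depends on one parameter of this set, its *swap cost* $\kappa$. Suppose that the stochastic gradients are unbiased with variance at most $M$, and that the initial gaps are at most $\Delta$. We give every peer a point of expected gradient norm at most $\varepsilon$ by passing a single model along a random walk. If the set lies in $[0,\Delta]^n$ and $\varepsilon^2\le cL\Delta/n^5$, this takes $O\big((1+M/\varepsilon^2)L(\Delta+\kappa\log^3 n)/\varepsilon^2\big)$ gradients in total, in expectation. For every such set, we prove that this is optimal among dimension-free guarantees, up to the factor $\log^3 n$. Under the biased gradient assumptions of P3, the same saving holds on average over the peers.

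## CCS CONCEPTS

• **Computing methodologies → Machine learning**.

## KEYWORDS

Personalized learning, peer-to-peer networks, non-convex optimization, oracle complexity, random walks.

## 1 INTRODUCTION

Training on phones and other small devices makes computation a scarce resource. Personalization adds to the burden, since a network of $n$ users needs $n$ models. Basmadjian et al. [1] addressed this problem with P3, an algorithm in which each peer mixes its own stochastic gradient with those received gradients that lie within distance $\sigma$ of it. Their main theorem states that, for the smooth non-convex cost $F$ of one peer,

$$\min_{k\le T}\mathbb E\|\nabla F(w_k)\|^2\le \frac{2(F(w^{loc})-F(w_*))}{T\gamma(1-V)}+\frac{U}{1-V}. \tag{1}$$

Here $w^{loc}$ is the starting point, $\gamma$ is the step size, and $U$ and $V<1$ depend on the noise, the bias and the filter.

The second term of (1) is well understood. The theory of biased stochastic gradient descent (SGD) makes its noise part vanish with the step size [2–5], and collaborative methods lower the noise further by averaging over similar peers [6–10]. The first term is different. Summed over the network, it contains one initial gap per peer, so the total work is that of $n$ separate runs.

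This raises a question: for a given network, how many runs are really needed? We answer it, up to a factor $\log^3 n$, for small target accuracy and for every known convex description of how the peers' costs may differ. Imagine that some peers each hold a model and must exchange them so that nobody keeps their own. The *swap cost* $\kappa$ is the total increase in cost under the best exchange, for the worst choice of peers and models. The $n$ initial gaps can be replaced by a single gap plus roughly $\kappa$.

Our contributions are the following.

- Under the assumptions of [1] and a known convex similarity model, we replace the initial gap $\Delta$ by $\min\{\Delta,(\Delta+5\kappa\log_2^3 n)/n\}$, on average over the peers. The condition $V<1$ is not needed (Theorem 1).
- With unbiased gradients of bounded variance, we obtain the same total saving with a guarantee for every peer (Theorem 2).
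- For every such similarity model with cost differences at most $\Delta$, and for small accuracy, we prove that no randomized algorithm improves on Theorem 2 by more than a factor $O(\log^3 n)$ (Theorem 3).
- We bound $\kappa$ for several networks. For example, when the risks are mixtures of three bounded class risks, $O(\log^3 n)$ runs serve all $n$ peers at small accuracy. The bound obtained from warm starts along a spanning tree can be of order $\sqrt n$ runs.

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees, and Section 4 evaluates them on examples. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Problem Setting

There are $n\ge2$ peers in a connected network. Peer $i$ has a cost $F_i:\mathbb R^d\to\mathbb R$, and we write $F(w)=(F_1(w),\dots,F_n(w))$. All peers know an initial model $w_0$, and

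$$F_i(w_0)-\inf F_i\le\Delta\qquad\text{for all } i.$$

A query at $w$ returns a stochastic gradient $G_i(w)$, drawn with fresh randomness. We measure work by the total number of queries made by all peers.

Our main example is the cost of [1], which gives weight $\mu$ to the peer's own risk $R_i$ and spreads further weight over its neighbors' risks. After normalizing the weights, which does not move the critical points, it reads

$$F_i(w)=\sum_j P_{ij}R_j(w), \tag{2}$$

where $P$ is a known row-stochastic matrix.

### 2.2 The Swap Cost of a Network

A *similarity model* is a compact convex set $\mathcal K\subset\mathbb R^n$ such that $F(w)\in\mathcal K+\mathbb R\mathbf 1$ for all $w$. It constrains only the differences between cost values. For (2), if $|R_j(w)-R_k(w)|\le B$ for all $j,k,w$, then $\mathcal K=P[0,B]^n$ is a similarity model. This covers every loss with values in $[0,B]$.

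A *derangement* is a permutation without fixed points.

**Definition 1.** The swap cost of $\mathcal K$ is

$$\kappa=\max_{S\subseteq[n],\,|S|\ge2}\ \ \max_{(v^i)_{i\in S}\in\mathcal K^S}\ \ \min_{\pi\text{ derangement of }S}\ \sum_{i\in S}\big(v^i_{\pi(i)}-v^i_i\big).$$

The vector $v^i$ lists the costs of the model held by peer $i$, and $\pi(i)$ is the peer who receives that model. Taking all $v^i$ equal shows that $\kappa\ge0$.

## 3 RELAY-P3 ALGORITHM AND ITS THEORETICAL GUARANTEES

### 3.1 Relay-P3 Algorithm

A single model travels through the network. Each peer trains it once, keeps one of its own iterates, and hands over the last iterate. Training lowers the holder's cost, and a hand-over may raise it. The total decrease, which controls the work, is therefore at most $\Delta$ plus the total rise. We choose the next holder at random so that rises and falls largely cancel.

For a nonnegative matrix $f$, define

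$$f_i=\sum_j f_{ij},\qquad \operatorname{drift}(f)=\sum_i\max_{v\in\mathcal K}\sum_j f_{ij}(v_j-v_i).$$

#### 3.1.1 Scheduling Phase

This phase uses only $\mathcal K$ and computes no gradient. Set $S_0=[n]$. For $k=0,1,\dots$, as long as $|S_k|\ge2$, perform two steps.

- **Exchange step.** Let $Q^k$ be a doubly stochastic matrix on $S_k$, with zero diagonal, of minimum drift. Extend it by zeros outside $S_k$.
- **Halving step.** Give the pair $\{i,j\}\subseteq S_k$ the weight $Q^k_{ij}+Q^k_{ji}$. Take a cut of $S_k$ whose weight cannot be increased by moving one peer. Let $S_{k+1}$ be its smaller side.

This ends with $S_\ell=\{o\}$ for some peer $o$. Set $f=Q^0+\dots+Q^{\ell-1}$.

#### 3.1.2 Training Phase

```
Relay-P3 Algorithm
Input : matrix f, peer o, initial model w0
Output: one model per peer
1: i ← o;  w ← w0
2: repeat
3:     if peer i has not trained yet then w ← Train(i, w)
4:     draw j with probability f_ij / f_i;  i ← j
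5: until all peers have trained and i = o
```

Line 4 uses fresh randomness. The holder can simulate the walk until it reaches an untrained peer, so the model is routed through the network only $n-1$ times. We use two training rules, both started at $w^1=w$.

- **Fixed rule.** Make $T$ steps $w^{k+1}=w^k-\gamma\big(\mu G_i(w^k)+(1-\mu)A^k\big)$ and hand over $w^{T+1}$. Here $A^k$ is the average of any received vectors within distance $\sigma$ of $G_i(w^k)$, or $G_i(w^k)$ itself if there are none. This is the P3 update, with the threshold convention of the proofs in [1].
- **Adaptive rule.** Let $a_k$ be the average of $1+\lfloor64M/\varepsilon^2\rfloor$ stochastic gradients at $w^k$. Set $w^{k+1}=w^k-\frac{\varepsilon}{4L}\frac{a_k}{\|a_k\|}$, with no move if $a_k=0$. Stop at the first $\tau\ge1$ such that $\sum_{k\le\tau}\|a_k\|\le\varepsilon\tau/2$. Hand over $w^{\tau+1}$, and keep a uniformly random point $\hat w_i$ among $w^1,\dots,w^\tau$.

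Define the *total gap*

$$\Gamma=\min\{n\Delta,\ \Delta+5\kappa\log_2^3 n\}.$$

If the minimum is $n\Delta$, we skip the relay and every peer trains from $w_0$. That case needs no similarity model.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

The first three assumptions are those of [1], with $\rho>0$. Enlarging the constants if necessary, we take $M,N>0$. Each assumption is meant for all $i$ and $w$.

**Assumption 1.** *(Smoothness)* $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** *(Alignment)* $\langle\nabla F_i(w),\mathbb E G_i(w)\rangle\ge\rho\|\nabla F_i(w)\|^2$.

**Assumption 3.** *(Second moment)* $\mathbb E\|G_i(w)\|^2\le M+N\|\nabla F_i(w)\|^2$.

**Assumption 4.** *(Known similarity)* $F(w)\in\mathcal K+\mathbb R\mathbf 1$ for a known compact convex set $\mathcal K$.

Theorems 2 and 3 use the usual special case of Assumptions 2 and 3.

**Assumption 5.** *(Unbiased gradients)* $\mathbb E G_i(w)=\nabla F_i(w)$ and $\mathbb E\|G_i(w)-\nabla F_i(w)\|^2\le M$.

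#### 3.2.2 Convergence Analysis

An *excursion* is the part of the walk between two successive visits to $o$. The first lemma says that the walk has small drift and still reaches every peer often.

**Lemma 1.** *We have $f_o=\ell\le\log_2 n$ and $\operatorname{drift}(f)\le\ell\kappa$. The walk is irreducible, with stationary measure $(f_i)$. An excursion visits any given peer with probability at least $1/(2\ell^2)$.*

Let $\delta_i$ be the expected decrease of $F_i$ between the model that peer $i$ receives and the model that it hands over.

**Lemma 2.** *Under Assumption 4, for any training rule under which the costs of the handed-over models are integrable, $\sum_i\delta_i\le\Gamma$.*

This gives the following replacement for (1). We write $w_i^k$ for the iterates of peer $i$.

**Theorem 1 (non-convex convergence).** *Let Assumptions 1–4 hold, and put $\beta=(1-\mu)\sigma$. With the fixed rule and $\gamma\le\rho/(4LN)$,*

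$$\frac1{nT}\sum_{i=1}^n\sum_{k=1}^T\mathbb E\|\nabla F_i(w_i^k)\|^2\le\frac{2\Gamma}{n\gamma\rho T}+\frac{2L\gamma(M+\beta^2)}{\rho}+\frac{2\beta^2}{\rho^2}.$$

*For $\sigma=0$ and $\gamma=\min\{\rho/(4LN),\sqrt{\Gamma/(nLMT)}\}$, the right side is at most*

$$\frac{8LN\Gamma}{\rho^2nT}+\frac4\rho\sqrt{\frac{LM\Gamma}{nT}}.$$

The adaptive rule serves every peer, by letting those who need more steps take them.

**Theorem 2 (every peer).** *Let Assumptions 1, 4 and 5 hold. With the adaptive rule, $\mathbb E\|\nabla F_i(\hat w_i)\|\le\varepsilon$ for every $i$. The expected total number of stochastic gradients is at most*

$$\Big(1+\frac{64M}{\varepsilon^2}\Big)\Big(2n+\frac{16L\Gamma}{\varepsilon^2}\Big).$$

The lower bound holds separately for each similarity model.

**Theorem 3 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal K\subseteq[0,\Delta]^n$ be nonempty, compact and convex, and let $\varepsilon^2\le cL\Delta/n^5$. Consider a randomized algorithm, possibly centralized, that knows $\mathcal K$ and also receives the exact vector $F(w)$ with each query. Suppose that it guarantees $\max_i\mathbb E\|\nabla F_i(\hat w_i)\|\le\varepsilon$ on all instances, of any dimension, with initial gaps at most $\Delta$ that satisfy Assumptions 1, 4 and 5. Then on one such instance its expected number of queries is at least*

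$$c\Big(1+\frac{M}{\varepsilon^2}\Big)\frac{L(\Delta+\kappa)}{\varepsilon^2}.$$

*If $\mathcal K=P[0,B]^n$, the instance can be taken of the form (2), with $L$-smooth risks that differ by at most $B$. The bound then also holds when the risks are queried directly.*

In this range of $\varepsilon$, the term $2n$ of Theorem 2 is dominated by the other term. Call $(1+M/\varepsilon^2)L\Delta/\varepsilon^2$ gradients one *run*. The network then needs $1+\kappa/\Delta$ runs, up to a factor $O(\log^3 n)$.

**Source of the gain.** The last two terms of Theorem 1 are standard for biased SGD. The improvement is in the first term, and it comes from the starting points. The analysis tolerates the filtered gradients of P3 but draws no benefit from them. Since $\kappa$ does not depend on $\varepsilon$, the saving persists as $\varepsilon\to0$, even when no two peers share a critical point.

**Comparison with trees.** Give the pair $\{i,j\}$ the length $\max_{v\in\mathcal K}|v_i-v_j|$, and let $\mathrm{MST}$ be the length of a minimum spanning tree. Passing the model around that tree gives a total gap of $\Delta+2\,\mathrm{MST}$. We always have $\kappa\le2\,\mathrm{MST}$: derange $S$ cyclically in depth-first order and use the triangle inequality. Section 4 shows that $\kappa$ can be smaller by a factor of order $\sqrt n$.

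**Remark 1.** In (1), $U=2(\beta^2+M)$ and $V=2(1+N-\rho)$. With $g=\|\nabla F_i(w)\|$, Assumptions 2 and 3 give $\rho^2g^2\le M+Ng^2$. Hence

$$(1-V)g^2\le(2\rho-1-2\rho^2)g^2+2M\le U.$$

When $V<1$, every point therefore already satisfies (1). The meaningful benchmark for Theorem 1 is the biased SGD bound of [2–4], which corresponds to $\Gamma=n\Delta$.

## 4 EVALUATION OF THE SWAP COST

**Proposition 1.**

(a) *(Complete graph.) Let $\mathcal K=P[0,B]^n$, with $P_{ii}=\mu$ and $P_{ij}=(1-\mu)/(n-1)$ for $j\neq i$. Then $\kappa=nB\,\big|\mu-\frac{1-\mu}{n-1}\big|$.*

(b) *(Diffusion on any graph.) Let $\mathcal K=P[0,B]^n$, with $P=\alpha(I-(1-\alpha)A)^{-1}$, where $A$ is a symmetric stochastic matrix and $0<\alpha\le1$. Then $\kappa\le3nB\max_iP_{ii}$.*

(c) *(Label skew with three classes.) Let $p_1,\dots,p_n\in\mathbb R^3$ be probability vectors, and let $\mathcal K=\{(\langle p_i,r\rangle)_i:r\in[0,B]^3\}$. Then $\kappa\le12B$.*

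Suppose that $B\le\Delta$ and that $\varepsilon$ is small. The weights in (b) are of the kind used in model propagation [19]. If every peer gives weight at most $\mu$ to its own risk, then $O(1+\mu n\log^3n)$ runs suffice, whatever the local data. By (a), a term of order $\mu nB/\Delta$ is necessary on the complete graph when $\mu\ge2/n$.

Case (c) applies to (2), with any weights, when each local risk is a known mixture of three class risks with values in $[0,B]$. Then $O(\log^3n)$ runs suffice. If the $p_i$ form a grid in the simplex, every spanning tree has length $\Omega(B\sqrt n)$.

Assumption 5 is easy to meet for (2). Peer $i$ draws $j$ with probability $P_{ij}$ and requests one unbiased gradient of $R_j$ at its own model. If the risks are $L$-smooth, then $R_j-F_i$ is $2L$-smooth with oscillation at most $2B$. This sampling therefore adds at most $8LB$ to the variance.

## 5 RELATED WORK

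Assumptions 2 and 3 go back to Bottou et al. [2]. Ajalloeian and Stich [3] and Demidovich et al. [4] analyze SGD under general bias, and Shyam and Bullins [5] give lower bounds for additive bias. Arjevani et al. [12], building on Carmon et al. [13], show that one run is optimal for a single cost. Their function is the building block of Theorem 3. Our addition is a way to place many independent copies of it inside an arbitrary similarity model.

In personalized learning, Chayti et al. [6], Even et al. [7], Werner et al. [8], Philippenko et al. [9], and Kiselman and Levy [10] obtain speedups by averaging the gradients of similar clients. Their gains rely on similar gradients, similar Hessians or a cluster structure. Ours rely on relations between cost values, and they lower the total count over all peers.

The closest algorithmic work is cascaded transfer, by Campagne et al. [11], which trains tasks one after another along a spanning tree under a global budget. Random-walk learning also passes a model between nodes, but it minimizes one global cost (see, e.g., [18]). To our knowledge, no earlier work characterizes the total non-convex complexity of personalization for each similarity model.

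Several of our tools come from elsewhere. Charging for the change between successive objectives is standard in non-stationary optimization [16, 17]. The scheduling phase is a fractional, worst-case version of the repeated cycle covers that Frieze, Galbiati and Maffioli [14] used for the asymmetric traveling salesman problem. Bounding the hitting probabilities of a non-reversible chain through its symmetric part is a known device [15].

## 6 CONCLUSION

For smooth costs with a known convex similarity model, cost differences at most $\Delta$, unbiased gradients and small accuracy, personalization takes $1+\kappa/\Delta$ training runs, up to a factor $O(\log^3n)$.

Several questions remain. We do not know the right power of the logarithm, or whether knowledge of $\mathcal K$ can be dropped. With biased gradients, our saving is proved only on average over the peers. Finally, the peers train one after another, so our bounds concern computation and make no claim about elapsed time.

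## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

*Drift.* By Birkhoff's theorem, the doubly stochastic matrices on $S_k$ with zero diagonal form the convex hull of the derangements. The function $\sum_{i,j}Q_{ij}(v^i_j-v^i_i)$ is bilinear in $Q$ and $(v^i)\in\mathcal K^{S_k}$, and both domains are compact and convex. The minimax theorem gives

$$\operatorname{drift}(Q^k)=\max_{(v^i)}\min_\pi\sum_{i\in S_k}(v^i_{\pi(i)}-v^i_i)\le\kappa.$$

Drift is subadditive, so $\operatorname{drift}(f)\le\ell\kappa$.

*Structure.* In the halving step, each peer has weighted degree 2. By local optimality, weight at least 1 goes from each peer to the other side of the cut. Hence $1\le|S_{k+1}|\le|S_k|/2$, which gives $\ell\le\log_2n$. Since $o$ belongs to every $S_k$, we have $f_o=\ell$.

Each $Q^k$ is doubly stochastic, so $\sum_jf_{ij}=\sum_jf_{ji}$, and $(f_i)$ is stationary. Each peer of $S_k\setminus S_{k+1}$ is joined to $S_{k+1}$, so the support of $f$ is connected as an undirected graph. The flow out of any set equals the flow into it, so the walk is irreducible.

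*Hitting probability.* For $g\in\mathbb R^n$, let $\mathcal E_k(g)=\sum_{a,b}Q^k_{ab}(g_a-g_b)^2$. For every $a\in S_k$, there is $b\in S_{k+1}$ with $(g_a-g_b)^2\le\mathcal E_k(g)$. If $a\in S_{k+1}$, take $b=a$. Otherwise, use the fact that weight at least 1 joins $a$ to $S_{k+1}$. Chaining these steps from $i$ to $o$ and applying Cauchy–Schwarz gives

$$(g_i-g_o)^2\le\ell\sum_k\mathcal E_k(g)=\ell\sum_{a,b}f_{ab}(g_a-g_b)^2. \tag{3}$$

Fix $i\ne o$. Let $g_a$ be the probability that the walk from $a$ reaches $o$ before $i$, so that $g_o=1$ and $g_i=0$. Since the row and column sums of $f$ agree,

$$\sum_{a,b}f_{ab}(g_a-g_b)^2=2\sum_ag_a\sum_bf_{ab}(g_a-g_b).$$

The inner sum vanishes for $a\notin\{o,i\}$, and $g_i=0$. The right side therefore equals $2\sum_bf_{ob}(1-g_b)=2\ell q_i$, where $q_i$ is the probability that an excursion visits $i$. By (3), $1\le2\ell^2q_i$. □

### A.2 Proof of Lemma 2

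If every peer starts from $w_0$, then $\delta_i\le\Delta$ and we are done.

Otherwise, let $X_0=o,X_1,\dots,X_\theta=o$ be the walk. Let $y_t$ be the model held after the turn of $X_t$, with $y_{-1}=w_0$. Rearranging terms gives

$$\sum_{t<\theta}\big[F_{X_t}(y_{t-1})-F_{X_t}(y_t)\big]=F_o(w_0)-F_o(y_{\theta-1})+\sum_{t<\theta}\big[F_{X_{t+1}}(y_t)-F_{X_t}(y_t)\big]. \tag{4}$$

The left side has expectation $\sum_i\delta_i$. The first difference on the right is at most $\Delta$.

Put $D_i=\max_{v\in\mathcal K}\sum_jf_{ij}(v_j-v_i)$. The peer $X_{t+1}$ is drawn after $y_t$ and the event $\{t<\theta\}$ are determined. By Assumption 4, the $t$-th term of the last sum in (4) has conditional expectation at most $D_{X_t}/f_{X_t}$. These terms are bounded and $\mathbb E\theta<\infty$, so we may exchange sum and expectation.

An excursion visits $i$ on average $f_i/f_o$ times. Let $n_{\rm ex}$ be the number of excursions. It is a stopping time for the i.i.d. sequence of excursions, so Wald's identity and Lemma 1 give

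$$\mathbb E\sum_{t<\theta}\frac{D_{X_t}}{f_{X_t}}=\mathbb E[n_{\rm ex}]\,\frac{\operatorname{drift}(f)}{f_o}\le\kappa\,\mathbb E[n_{\rm ex}].$$

Finally, Lemma 1 and a union bound give

$$\mathbb E[n_{\rm ex}]\le\sum_{t\ge0}\min\{1,ne^{-t/(2\ell^2)}\}\le1+2\ell^2(1+\ln n)\le5\log_2^3n.\qquad\square$$

### A.3 Proof of Theorem 1

The update direction is $G_i(w^k)+e^k$, where $\|e^k\|\le\beta$. By Assumptions 1 and 3 and induction, all iterates have finite second moments. Their costs are therefore integrable.

Write $g=\|\nabla F_i(w^k)\|$. Conditionally on the past, Assumptions 1–3 give

$$\mathbb E F_i(w^{k+1})\le F_i(w^k)-\gamma\rho g^2+\gamma\beta g+L\gamma^2(M+Ng^2+\beta^2).$$

Using $\beta g\le\rho g^2/4+\beta^2/\rho$ and $L\gamma N\le\rho/4$, we obtain

$$\frac{\gamma\rho}2g^2\le F_i(w^k)-\mathbb EF_i(w^{k+1})+L\gamma^2(M+\beta^2)+\frac{\gamma\beta^2}\rho.$$

Take total expectations, sum over $k$ and $i$, and apply Lemma 2. This proves the first claim. The second follows from $1/\gamma\le4LN/\rho+\sqrt{nLMT/\Gamma}$ and $\gamma\le\sqrt{\Gamma/(nLMT)}$. □

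### A.4 Proof of Theorem 2

Condition on the history up to the moment when peer $i$ receives $w^1$. The errors $\xi_k=a_k-\nabla F_i(w^k)$ are martingale differences with conditional second moment at most $\varepsilon^2/64$.

*Work.* By smoothness,

$$F_i(w^k)-F_i(w^{k+1})\ge\frac{\varepsilon}{4L}\Big(\|a_k\|-\|\xi_k\|-\frac\varepsilon8\Big). \tag{5}$$

Let $\tau'=\min\{\tau,t\}$. The stopping rule gives $\sum_{k\le\tau'}\|a_k\|\ge\varepsilon(\tau'-1)/2$. Since $\{k\le\tau'\}$ is determined before $\xi_k$ is drawn, $\mathbb E\sum_{k\le\tau'}\|\xi_k\|\le\varepsilon\,\mathbb E\tau'/8$. Summing (5) gives

$$F_i(w^1)-\mathbb EF_i(w^{\tau'+1})\ge\frac{\varepsilon^2}{16L}(\mathbb E\tau'-2).$$

The left side is at most $F_i(w^1)-\inf F_i$. Letting $t\to\infty$ gives $\mathbb E\tau\le2+16L(F_i(w^1)-\inf F_i)/\varepsilon^2$.

Together with (5), this shows that $F_i(w^{\tau+1})$ is integrable whenever $F_i(w^1)$ is. The costs differ by bounded amounts, so by induction all handed-over models have integrable costs.

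We may now repeat the computation with $\tau$ in place of $\tau'$. After removing the conditioning, it gives $\mathbb E\tau\le2+16L\delta_i/\varepsilon^2$. Summing over $i$, applying Lemma 2 and multiplying by the batch size gives the stated count.

*Accuracy.* Let $u_k$ be the unit vector along $\nabla F_i(w^k)$, or zero if this gradient vanishes. Then $\|\nabla F_i(w^k)\|\le\|a_k\|-\langle u_k,\xi_k\rangle$. Put $Y_t=\sum_{k\le\min\{t,\tau\}}\langle u_k,\xi_k\rangle$. By the stopping rule,

$$\frac1\tau\sum_{k\le\tau}\|\nabla F_i(w^k)\|\le\frac\varepsilon2+\sup_{t\ge1}\frac{|Y_t|}t.$$

Doob's inequality on dyadic ranges gives

$$\mathbb E\sup_t\frac{Y_t^2}{t^2}\le\sum_{j\ge0}4^{-j}\cdot4\cdot2^{j+1}\frac{\varepsilon^2}{64}=\frac{\varepsilon^2}4.$$

Hence $\mathbb E\|\nabla F_i(\hat w_i)\|\le\varepsilon$. □

### A.5 Proof of Proposition 1

We first give a dual description of $\kappa$, which is also used for Theorem 3.

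**Lemma 3.** *If $\kappa>0$, there are a set $S$ with $|S|\ge2$, vectors $v^i\in\mathcal K$, numbers $\psi_i$, and margins $m_i>0$ for $i\in S$, such that $\sum_{i\in S}m_i\ge\kappa$ and*

$$v^i_j-v^i_i\ge m_i+\psi_j-\psi_i\qquad\text{for all distinct } i,j\in S. \tag{6}$$

*Proof.* Take $S$ and $(v^i)$ attaining $\kappa$. Duality for the assignment problem gives numbers $\alpha_i,\psi_j$ with $\alpha_i+\psi_j\le v^i_j-v^i_i$ for $i\ne j$, and $\sum_i(\alpha_i+\psi_i)=\kappa$. Then (6) holds with $m_i=\alpha_i+\psi_i$.

If at least two margins are positive, discard the other peers. If only $m_i$ is positive, keep $i$ and any other peer $j$, so that $m_i+m_j\ge\kappa$. Replacing $(\psi_i,m_i,m_j)$ by $(\psi_i-t,m_i-t,m_j+t)$ preserves (6). A suitable $t$ makes both margins equal, and hence positive. □

Adding (6) for $(i,j)$ and $(j,i)$ gives

$$m_i+m_j\le(v^i_j-v^i_i)+(v^j_i-v^j_j). \tag{7}$$

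In particular, $m_i\le2B$ whenever $\mathcal K\subseteq[0,B]^n$. In parts (b) and (c) we may assume that $\kappa>0$, and we take the data of Lemma 3.

*Part (a).* Put $\nu=\mu-(1-\mu)/(n-1)$. If $v=Pr$, then $v_j-v_i=\nu(r_j-r_i)\le|\nu|B$. Equality holds for all $j\ne i$ when $r=B(\mathbf 1-e_i)$ if $\nu\ge0$, and when $r=Be_i$ if $\nu<0$. Taking $S=[n]$ gives the claim.

*Part (b).* Let $Z$ be the chain with kernel $A$. Let $\zeta$ be independent of it, with $\Pr(\zeta=t)=\alpha(1-\alpha)^t$ for $t\ge0$. Then $(Pr)_i=\mathbb E_i\,r_{Z_\zeta}$. Let $\tau=\min\{t\ge1:Z_t\in S\}$, and for $i,j\in S$ put

$$c_{ij}=\Pr\nolimits_i(Z_\tau=j,\ \zeta\ge\tau),\qquad k_i=\Pr\nolimits_i(\zeta<\tau).$$

Reversing paths shows that $c$ is symmetric. The uniform measure is stationary for $A$, so Kac's formula gives $\sum_{i\in S}k_i\le\alpha\sum_{i\in S}\mathbb E_i\tau\le\alpha n$.

For $v=Pr$ with $r\in[0,B]^n$, the Markov property gives $v_i\ge\sum_jc_{ij}v_j$. Hence $\sum_jc_{ij}(v_j-v_i)\le k_iB$. Apply this to $v^i$, use (6), and sum over $i$. The terms in $\psi$ cancel by symmetry, leaving

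$$\sum_im_i(1-k_i-c_{ii})\le B\sum_ik_i.$$

Since $m_i\le2B$, we obtain $\sum_im_i(1-c_{ii})\le3B\alpha n$.

Starting from $i$, the expected number of visits to $i$ up to time $\zeta$ is $P_{ii}/\alpha$. The probability of returning to $i$ by time $\zeta$ is therefore $1-\alpha/P_{ii}$, and this probability is at least $c_{ii}$. So $1-c_{ii}\ge\alpha/P_{ii}$, and the claim follows.

*Part (c).* Let $\theta_j\in[0,1]^2$ consist of the first two entries of $p_j$. There are $s_i\in[-1,1]^2$ with $v^i_j-v^i_i=B\langle s_i,\theta_j-\theta_i\rangle$. Put $x_i=\theta_i-s_i$. By (7),

$$\frac{m_i+m_j}B\le\langle s_i-s_j,\theta_j-\theta_i\rangle\le\frac14\|x_j-x_i\|^2.$$

The open disks with centers $x_i\in[-1,2]^2$ and radii $\sqrt{m_i/B}\le\sqrt2$ are therefore disjoint. They lie in a square of side 6. Comparing areas gives $\sum_im_i\le12B$. □

### A.6 Proof of Theorem 3

We may assume that $w_0=0$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$, vanishes on $[2,\infty)$, and satisfies $|\chi'|\le2$.

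**Step 1: one hard function.** Let $\operatorname{prog}_a(x)$ be the largest index $j$ with $|x_j|>a$, or 0 if there is none. We use the following facts from [12, Eqs. (15)–(17), Lemmas 2 and 3]. For every integer $J\ge1$ and every $p\in(0,1]$, there are a smooth function $\Phi:\mathbb R^J\to\mathbb R$ and an estimator $g(x,\xi)$, with $\xi\sim\mathrm{Bernoulli}(p)$, such that:

- $\nabla\Phi$ is 152-Lipschitz and $\|\nabla\Phi\|_\infty\le23$;
- $|\Phi|\le12J$, since $\Phi$ is a sum of $J$ terms, each bounded by $e\sqrt{2\pi e}$;
- if $j=\operatorname{prog}_1(x)<J$, then $|\partial_{j+1}\Phi(x)|>1$;
- $g$ is unbiased for $\nabla\Phi$, with variance at most $23^2(1-p)/p$;
- $g(x,\xi)$ vanishes beyond coordinate $\operatorname{prog}_{1/4}(x)+\xi$.

The next lemma is a version of the random rotation argument of [12, 13]. We include its proof because we need the hard part to be bounded. Let $q(z)=\|z\|^2/4$.

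**Lemma 4.** *There is an absolute constant $C_0$ such that, for all $J,p$ and all large enough $d'$, there is a random $C_0$-smooth function $h:\mathbb R^{d'}\to[-24J,0]$ with the following properties. It satisfies $\|\nabla h\|\le24\sqrt J$, and it has an unbiased gradient estimator of variance at most $23^2(1-p)/p$. For any randomized algorithm that observes values of $h$ and this estimator, with probability at least $1/2$, each of its first $t_0=\lfloor J/(4p)\rfloor$ queries satisfies $\|\nabla(h+q)\|\ge1/2$.*

*Proof.* Let $U$ be a uniformly random matrix with orthonormal columns $u_1,\dots,u_J$. Set

$$h(z)=\chi\Big(\frac{\|z\|}{100\sqrt J}\Big)\Phi(U^\top z)-12J.$$

The estimator is obtained by replacing $\nabla\Phi$ with $g$ in the formula for $\nabla h$. The bounds on the values, gradient, smoothness and variance follow from the product rule.

If $\|z\|\ge100\sqrt J$, then $\|\nabla(h+q)(z)\|\ge50\sqrt J-24\sqrt J\ge1/2$. Suppose instead that $\|z\|<100\sqrt J$ and $j=\operatorname{prog}_1(U^\top z)<J$. Then $|\langle u_{j+1},z\rangle|\le1$, so the component of $\nabla(h+q)(z)$ along $u_{j+1}$ has absolute value at least $1/2$. It remains to bound the progress of the queries $z_t$.

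Let $\xi_t$ be the coin used at query $t$, and let $j_t=\sum_{s<t}\xi_s$. By Markov's inequality, $j_{t_0+1}<J$ with probability at least $3/4$. Condition on such coins and on the algorithm's random seed. Consider a modified run in which, at query $t$, the coordinates of $g$ beyond $j_{t+1}$ are set to zero.

Fix $k$, and condition on all columns except $u_k$. Then $u_k$ is uniform on the unit sphere of a subspace of dimension $d'-J+1$. As long as $j_t<k$, the query $z_t$ of the modified run depends on $u_k$ only through the numbers $\langle u_k,z_s\rangle$ with $s<t$.

Project these queries onto the subspace and orthonormalize them in order. Each new direction is determined by the earlier inner products. Given those, the remaining component of $u_k$ is rotation invariant. The projection of $u_k$ onto the span of these directions therefore has expected squared norm at most $t_0/(d'-J-t_0)$.

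Apply Markov's inequality and a union bound over $k$. For large $d'$, with probability at least $3/4$, every query with $t\le t_0$ and $\|z_t\|\le200\sqrt J$ satisfies $\operatorname{prog}_{1/4}(U^\top z_t)\le j_t$. On this event the modification changes no answer, so the true and modified runs coincide. Since $j_t<J$ and $(3/4)^2>1/2$, the lemma follows. □

**Step 2: scaling.** Put $C_1=4(C_0+1)$ and

$$\tilde h(z)=\frac{64C_1\varepsilon^2}L\,h\Big(\frac{Lz}{8C_1\varepsilon}\Big).$$

Define $\tilde q$ from $q$ in the same way. This scaling multiplies gradients by $8\varepsilon$ and smoothness constants by $L/C_1$. Choose $1/p=1+M/(184\varepsilon)^2$.

For $m\in[\Delta/n,2\Delta]$, a *block of depth $m$* is such a function $\tilde h$ with $J=\lfloor Lm/(153600\,C_1\varepsilon^2)\rfloor$. For small $c$, we have $J\ge4$. A block has two properties.

- **(B1)** Its values lie in $[-m/100,0]$, its gradient has norm $O(\sqrt{L\Delta})$, and its estimator has variance at most $M$. The smoothness constants of $\tilde h$ and $\tilde q$ sum to at most $L/4$.
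- **(B2)** With probability at least $1/2$, $\|\nabla(\tilde h+\tilde q)\|\ge4\varepsilon$ at the first $t(m)$ queries, where $t(m)=\Omega\big((1+M/\varepsilon^2)Lm/\varepsilon^2\big)$.

Suppose first that $\kappa\le3\Delta$. Fix $v\in\mathcal K$ and a block of depth $\Delta$, and set $F_i=v_i+\tilde h+\tilde q$. Treat the output $\hat w_1$ as one more query. By Markov's inequality, its gradient has norm at least $4\varepsilon$ with probability at most $1/4$. By (B2), the algorithm then makes at least $t(\Delta)$ queries with probability at least $1/4$. This proves the bound in this case.

From now on, assume that $\kappa>3\Delta$.

**Step 3: the instance.** Take the data of Lemma 3, and discard the peers with $m_k<\Delta/n$. The remaining margins lie in $[\Delta/n,2\Delta]$ and satisfy

$$\sum_{k\in S}m_k\ge\kappa-\Delta\ge(\kappa+\Delta)/2>2\Delta.$$

In particular, $|S|\ge2$. By (6), the numbers $\psi_k$ differ by at most $\Delta$, so we can shift them into $[0,\Delta]$. Put $b_k=\psi_k-v^k_k$. Then $|v^k_i+b_k|\le2\Delta$ for all $i\in[n]$, and (6) becomes

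$$v^i_i+b_i=\psi_i,\qquad v^k_i+b_k\ge\psi_i+m_k\quad(i,k\in S,\ k\ne i). \tag{8}$$

Let $\Sigma$ be the probability simplex in $\mathbb R^S$, with center $y^0$. The variable $y$ ranges over the affine hull of $\Sigma$, and $\bar y$ denotes its projection onto $\Sigma$. With $\eta=1/(20n)$, define

$$\omega(y)=y^0+\chi\big(\|y-\bar y\|^2/\eta^2\big)(y-y^0),\qquad\lambda(y)=\tfrac9{10}y^0+\tfrac1{10}\omega(y).$$

We have $\omega(y)=y$ within distance $\eta$ of $\Sigma$. By convexity, $\omega(y)$ is always within $2\eta$ of $\Sigma$. It follows that $\lambda(y)\in\Sigma$, that $\|\omega(y)-y^0\|_1\le3$, and that at most one coordinate of $\omega(y)$ exceeds $0.6$.

The function $\|y-\bar y\|^2$ has the 2-Lipschitz gradient $2(y-\bar y)$. Hence the Jacobian of $\omega$ has norm $O(n)$ and is $O(n^2)$-Lipschitz.

Let $\phi$ be a smooth function that vanishes on $(-\infty,0.6]$, equals 1 on $[0.9,\infty)$, and satisfies $0\le\phi'\le5$. Take independent blocks $\tilde h_k$ of depth $m_k$, in a common dimension. For every $i\in[n]$, set

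$$F_i(y,z)=\sum_{k\in S}\lambda_k(y)(v^k_i+b_k)+\sum_{k\in S}\phi(\omega_k(y))\,\tilde h_k(z)+\frac\Lambda2\|y-\bar y\|^2+\tilde q(z). \tag{9}$$

Here $\Lambda=C_2\Delta n^3$. The model is $w=(x,z)$, where $x$ has zero coordinate sum, $y=y^0+x/s$, and $s=C_3\sqrt{\Delta n^3/L}$. We choose $C_2$ large, then $C_3$ large, and then $c$ small. We now check the assumptions.

*Similarity.* Up to terms that do not depend on $i$, we have $F(w)=\sum_k\lambda_k(y)v^k\in\mathcal K$.

*Initial gap.* Compared with its value at $w=0$, the first sum in (9) can fall by at most $\frac1{10}\cdot3\cdot2\Delta$. The second sum can fall by at most $\Delta/50$. The last two terms are minimal at $w=0$. So the gap is at most $\Delta$.

*Smoothness.* The gradient in $y$ is $O(C_2\Delta n^3)$-Lipschitz in $y$. By (B1), the two mixed Lipschitz constants are $O(n\sqrt{L\Delta})$, and the gradient in $z$ is $L/4$-Lipschitz in $z$. Passing from $y$ to $x$ divides the first constant by $s^2$ and the mixed ones by $s$. For large $C_3$, all four are at most $L/4$, so $F_i$ is $L$-smooth.

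*Oracle.* Call $k$ *active* at $w$ if $\omega_k(y)>0.6$. At most one index is active. The oracle returns the exact gradient, except that $\nabla\tilde h_k$ is replaced by its estimator for the active $k$. This is unbiased with variance at most $M$. The whole answer, including $F(w)$, requires one query to the active block, if there is one, and no query to any other block.

**Step 4: each peer must solve its own block.** We claim that, for $i\in S$,

$$\|\nabla F_i(w)\|<4\varepsilon\quad\Longrightarrow\quad\|\nabla(\tilde h_i+\tilde q)(z)\|<4\varepsilon. \tag{10}$$

Assume the left side. Since $\varepsilon^2\le cL\Delta/n^5$ with $c$ small, we have $\|\nabla_yF_i\|<4\varepsilon s\le\Delta/(30n)$.

The first two sums in (9) have $y$-gradient of norm $O(\Delta n^{3/2})$. If $\|y-\bar y\|\ge\eta$, the penalty term has gradient of norm at least $C_2\Delta n^2/20$. For large $C_2$, this contradicts the bound on $\|\nabla_yF_i\|$. Hence $\|y-\bar y\|<\eta$, and $\omega$ is the identity near $y$.

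The gradient $\nabla_yF_i$ is therefore the projection of $a+\Lambda(y-\bar y)$ onto the zero-sum subspace, where

$$a_k=\tfrac1{10}(v^k_i+b_k-\psi_i)+\phi'(y_k)\tilde h_k(z).$$

By (8) and (B1), we have $a_i\le0$, and $a_k\ge m_k/20\ge\Delta/(20n)$ for $k\ne i$. Since $\bar y$ is the projection of $y$ onto $\Sigma$, we also have $\langle y-\bar y,\bar y-e_i\rangle\ge0$. Thus

$$\langle\nabla_yF_i,\bar y-e_i\rangle\ge\sum_{k\ne i}\bar y_k(a_k-a_i)\ge\frac{\Delta(1-\bar y_i)}{20n}\ge\frac{\Delta}{20\sqrt2\,n}\|\bar y-e_i\|.$$

As $20\sqrt2<30$, this forces $\bar y=e_i$. Then $y_i>0.9$, so $\phi(y_i)=1$ and no other index is active. Hence $\nabla_zF_i=\nabla(\tilde h_i+\tilde q)$, which proves (10).

**Step 5: counting.** Let $n_i$ be the number of queries at which $i\in S$ is active. The total number of queries is at least $\sum_{i\in S}n_i$.

Fix $i$, and regard the other blocks and their coins as internal randomness of the algorithm. Append the $z$-part of $\hat w_i$ as a final query. This gives an algorithm for the block $\tilde h_i$. By (B2) and (10), with probability at least $1/2$, either $n_i\ge t(m_i)$ or $\|\nabla F_i(\hat w_i)\|\ge4\varepsilon$. The second event has probability at most $1/4$, by Markov's inequality. Therefore

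$$\mathbb E\sum_{i\in S}n_i\ge\frac14\sum_{i\in S}t(m_i)=\Omega\Big(\Big(1+\frac M{\varepsilon^2}\Big)\frac{L(\Delta+\kappa)}{\varepsilon^2}\Big).$$

This holds on average over the blocks, and hence for some fixed instance.

Finally, suppose that $\mathcal K=P[0,B]^n$, so that $B\le\Delta$. Write $v^k=Pr^k$ with $r^k\in[0,B]^n$, and define $R_j$ by (9) with $r^k_j$ in place of $v^k_i$. Make the same replacement in the instance of Step 2. Since $P\mathbf 1=\mathbf 1$, we have $F=PR$. The risks differ by at most $B$, and they are $L$-smooth by the estimates above. A query to any $R_j$ again involves only the active block, so the count is unchanged. □
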